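\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Dual Convexified Convolutional Neural Networks\\ by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai, Ke and Honorio derived a kernel form of the dual training problem for convexified convolutional neural networks, together with formulas that recover the weights from a dual solution. We obtain the dual problem and both recovery formulas by completing one square. The sign of the resulting expression gives the dual constraint, and its two terms vanish exactly when the two recovery equations hold. The argument uses no conjugate of a norm, no subdifferential formula and no semidefinite programming, and it is the same in finite and infinite dimensions. The original proof also discards, without justification, a degenerate case in which too many eigenvectors are recovered. We show that this case occurs, and prove that it has measure zero for every convex non-increasing loss. The same square gives a corrected multiclass dual.
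\end{abstract}

\section{Introduction}

A convexified convolutional neural network (CCNN) \cite{zhang} merges the convolutional and linear weights into one matrix, whose nuclear norm is then controlled. Bai, Ke and Honorio \cite{bai} showed how to train it from kernel evaluations alone. Their main result has three parts. The dual problem is a maximization under the constraint $\lambda_{\max}(S)\le1$, where $S$ is a small matrix built from the kernel and the dual variables (Theorem 1). The linear weight consists of the eigenvectors of $S$ with eigenvalue $1$ (Theorem 2). The convolution output is a kernel expansion applied to these eigenvectors (Theorem 3). All references to \cite{bai} are to its arXiv version, and we keep the numbers of these three theorems.

The proof in \cite{bai} treats the parts with different tools.
\begin{itemize}
\item The dual problem rests on the conjugate of a norm and on the duality between the nuclear and spectral norms. The resulting constraint is then squared to bring in the kernel.
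\item The recovery rests on Watson's formula for the subdifferential of the nuclear norm \cite{watson}. This introduces a full singular value decomposition and an unknown block, which are removed by a simultaneous diagonalization for one weight and by a further computation for the other.
\item Extra eigenvectors with eigenvalue $1$ are dismissed as an event of measure zero for the unknown block. But that block is an output of the optimization, and it is not shown to have a density.
\end{itemize}

We replace the first two items by one identity. If $u,v$ are unit vectors and $S=T^\top T$, then
\begin{equation}\label{square}
2-2u^\top Tv=\|u-Tv\|^2+v^\top(\I-S)v .
\end{equation}
When $S\preceq\I$, which is the dual constraint, the right side is nonnegative. It then vanishes exactly when $Sv=v$ and $u=Tv$, which are the two recovery equations.

\textbf{Related works.}
The closest earlier result is that of Srebro, Rennie and Jaakkola \cite{srebro}, who locate a nuclear norm minimizer among the top singular vectors of a dual matrix by semidefinite complementary slackness. Recht, Fazel and Parrilo \cite[Proposition 2.1]{recht} prove the duality of the two norms by a Schur complement and a pair of semidefinite programs. Pilanci and Ergen \cite{pilanci} give the dual problem and eigenvector filters for linear convolutional networks. The recent treatment of duality gaps in \cite[Section 4.2.5]{aubin} again relies on the dual norm and the subdifferential formula. Identity \eqref{square} is the Schur complement written as a quadratic form, and we do not claim it as new. Our point is that it can be used in place of all this machinery. Appendix \ref{related} gives a closer comparison.

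\textbf{Summary of contributions.}
\begin{itemize}
\item We prove Theorems 1 and 3 of \cite{bai}, and the eigenvector equation of Theorem 2, for all data and all kernels. The only inputs are the spectral theorem for symmetric matrices and the existence of a subgradient of a finite convex function on $\R^n$.
\item We show that the remaining claim of Theorem 2, that there are no other eigenvectors, is false without an exceptional set. We prove it outside a set of measure zero. This is the only step longer than its counterpart in \cite{bai}, where it is asserted, and no other result depends on it.
\item We obtain the multiclass case by substitution, which corrects the matrix in \cite[Theorems 4 and 5]{bai}.
\end{itemize}

\section{Preliminaries}

\subsection{Notation}
Let $[n]=\{1,\dots,n\}$. The feature dimension $d_2$ may be infinite, in which case $\R^{d_2}$ stands for a real Hilbert space. A matrix $A\in\R^{d_2\times p}$ is a list of $p<\infty$ vectors, and $A^\top B$ is the matrix of inner products between two such lists. We write $\ip{A}{B}=\Tr(A^\top B)$ and $\|A\|_F^2=\ip{A}{A}$.

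Let $v_1,\dots,v_r$ be orthonormal eigenvectors of the $p\times p$ matrix $A^\top A$ for its positive eigenvalues $\sigma_1^2,\dots,\sigma_r^2$, with $\sigma_k>0$. The vectors $u_k=Av_k/\sigma_k$ are orthonormal, and
\[
A=\sum_{k=1}^r\sigma_ku_kv_k^\top=U_1D_1V_1^\top,\qquad \|A\|_*=\sum_{k=1}^r\sigma_k
\]
are the compact singular value decomposition (SVD) and the nuclear norm of $A$.

\subsection{Convexified Convolutional Neural Networks}
An input $\x$ has $p$ patches $z_1(\x),\dots,z_p(\x)$. Given a kernel $\mathcal K(z,z')=\phi(z)^\top\phi(z')$, let $\Phi(\x)\in\R^{d_2\times p}$ have columns $\phi(z_a(\x))$. The $p\times p$ matrix $K(\x,\x')=\Phi(\x)^\top\Phi(\x')$ then has entries $\mathcal K(z_a(\x),z_b(\x'))$. The CCNN with parameter $A$ is the function $\x\mapsto\ip{\Phi(\x)}{A}$. As in \cite{bai}, its \emph{convolutional weight} is $U_1$ and its \emph{linear weight} is $V_1$.

Throughout, $c>0$ and the loss $\ell:\R\to\R$ is convex and non-increasing. Its conjugate is $\ell^*(s)=\sup_{t\in\R}\{st-\ell(t)\}$.

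\section{Main Results}

Given samples $(\x_i,y_i)$ with $y_i\in\{-1,1\}$, put $X_i=y_i\Phi(\x_i)$. The primal problem is
\begin{equation}\label{primal}
\operatorname*{minimize}_{A,\,\xi}\quad \|A\|_*+c\sum_{i=1}^n\ell(\xi_i)
\qquad\text{subject to}\quad \ip{X_i}{A}\ge\xi_i\quad(i\in[n]).
\end{equation}
For multipliers $\alpha\ge0$, set
\[
T=\sum_{i=1}^n\alpha_iX_i,\qquad
S=T^\top T=\sum_{i,j=1}^n\alpha_i\alpha_jy_iy_jK(\x_i,\x_j),\qquad
\Delta_T(A)=\|A\|_*-\ip{T}{A}.
\]
The Lagrangian of \eqref{primal} is
\begin{equation}\label{lagr}
\mathcal L(A,\xi,\alpha)=\Delta_T(A)+\sum_{i=1}^n\big(c\,\ell(\xi_i)+\alpha_i\xi_i\big),
\end{equation}
and the dual problem is to maximize $g(\alpha)=\inf_{A,\xi}\mathcal L(A,\xi,\alpha)$ over $\alpha\ge0$.

\subsection{Dual Optimization Problem}

\begin{lemma}\label{lem:square}
For any $A,T\in\R^{d_2\times p}$, with $S=T^\top T$ and compact SVD $A=\sum_k\sigma_ku_kv_k^\top$,
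\begin{equation}\label{key}
\Delta_T(A)=\frac12\sum_{k=1}^r\sigma_k\Big(\|u_k-Tv_k\|^2+v_k^\top(\I-S)v_k\Big).
\end{equation}
\end{lemma}
\begin{proof}
Since $\|u_k-Tv_k\|^2=1-2u_k^\top Tv_k+v_k^\top Sv_k$, both sides equal $\sum_k\sigma_k(1-u_k^\top Tv_k)$.
\end{proof}

\begin{theorem}\label{thm:dual}
The dual of \eqref{primal} is
\begin{equation}\label{dual}
\begin{aligned}
\operatorname*{maximize}_{\alpha\ge0}\quad&-c\sum_{i=1}^n\ell^*\Big(-\frac{\alpha_i}{c}\Big)\\
\textup{subject to}\quad&\lambda_{\max}\Big(\sum_{i,j=1}^n\alpha_i\alpha_jy_iy_jK(\x_i,\x_j)\Big)\le1 .
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
By the definition of $\ell^*$, the infimum over $\xi$ of the sum in \eqref{lagr} is the objective of \eqref{dual}. If $\lambda_{\max}(S)\le1$, then \eqref{key} gives $\Delta_T(A)\ge0=\Delta_T(0)$ for all $A$. Otherwise $Sv=\lambda v$ for a unit vector $v$ and some $\lambda>1$, and $\Delta_T(t\,Tvv^\top)=t(\sqrt\lambda-\lambda)\to-\infty$ as $t\to\infty$.
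\end{proof}

\subsection{Recovering the Parameters}

Let $\hat A=\hat U_1\hat D_1\hat V_1^\top$ be any primal solution, of rank $r$. As $\ell$ is non-increasing, we may take $\hat\xi_i=\ip{X_i}{\hat A}$. We need the absence of a duality gap, and include the classical proof \cite{rock} for completeness. Even the convexity of the nuclear norm comes from \eqref{key}: $\|A\|_*$ is the maximum of $\ip{T}{A}$ over $T^\top T\preceq\I$, attained at $T=U_1V_1^\top$.

\begin{lemma}\label{lem:gap}
A dual solution exists, and $\alpha\ge0$ is one if and only if $(\hat A,\hat\xi)$ minimizes $\mathcal L(\cdot,\cdot,\alpha)$.
\end{lemma}
\begin{proof}
For $b\in\R^n$ let $h(b)=\inf_A\{\|A\|_*+c\sum_i\ell(\ip{X_i}{A}-b_i)\}<\infty$. This function is convex and non-decreasing. It is finite, because $h(0)$ is finite and $2h(0)\le h(b)+h(-b)$. Hence it has a subgradient $\beta$ at $0$ \cite[Theorem 23.4]{rock}, and $\beta\ge0$ by monotonicity. Taking $b_i=\ip{X_i}{A}-\xi_i$ gives
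\[
\mathcal L(A,\xi,\beta)\ge h(b)-\beta^\top b\ge h(0)\qquad\text{for all }A,\xi .
\]
On the other hand, $g(\alpha)\le\mathcal L(\hat A,\hat\xi,\alpha)=h(0)$ for every $\alpha\ge0$. So $\max g=h(0)$, and $\alpha$ attains it exactly when $g(\alpha)=\mathcal L(\hat A,\hat\xi,\alpha)$.
\end{proof}

Now let $\hat\alpha$ be any dual solution, with matrices $\hat T$ and $\hat S\preceq\I$. By Lemma \ref{lem:gap}, $\hat A$ minimizes $\Delta_{\hat T}$, so $\Delta_{\hat T}(\hat A)=0$. Every term of \eqref{key} is nonnegative and must therefore vanish. As $\I-\hat S$ is positive semidefinite, this says
\begin{equation}\label{recover}
\hat S\hat V_1=\hat V_1,\qquad \hat U_1=\hat T\hat V_1 .
\end{equation}

\subsubsection{Recovering the Linear Weight}

Fix $n,p,d_2,c,\ell$ and the labels. If $d_2<\infty$, \emph{almost all features} refers to Lebesgue measure on $(\Phi(\x_1),\dots,\Phi(\x_n))\in\R^{d_2\times np}$. If $d_2=\infty$, it refers to Lebesgue measure on their positive semidefinite $np\times np$ Gram matrix $[K(\x_i,\x_j)]_{i,j}$.

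\begin{theorem}\label{thm:linear}
Let $\hat A$ and $\hat\alpha$ be primal and dual solutions.
\begin{enumerate}
\item[(a)] The columns of $\hat V_1$ are orthonormal eigenvectors of $\hat S=\sum_{i,j}\hat\alpha_i\hat\alpha_jy_iy_jK(\x_i,\x_j)$ with eigenvalue $1$.
\item[(b)] For almost all features, they span the whole eigenspace whenever the dual solution is unique or $\hat A\ne0$. Then $\hat S$ has an eigendecomposition whose eigenvectors with eigenvalue $1$ are exactly the columns of $\hat V_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is the first equation of \eqref{recover}. Part (b) is proved in Appendix \ref{generic}.
\end{proof}

The statement in \cite{bai} speaks of \emph{the} dual solution. Part (b) covers that case, and needs no uniqueness unless the trained network is zero. The exceptional set cannot be removed (Example \ref{ex:extra}).

\subsubsection{Recovering the Convolutional Weight}

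\begin{theorem}\label{thm:conv}
For all primal and dual solutions and every input $\x$, in the training set or not,
\[
\Phi(\x)^\top\hat U_1=\sum_{j=1}^n\hat\alpha_jy_jK(\x,\x_j)\hat V_1 .
\]
\end{theorem}
\begin{proof}
Multiply the second equation of \eqref{recover} by $\Phi(\x)^\top$.
\end{proof}

\begin{remark}
An eigenspace determines an orthonormal basis only up to an orthogonal matrix $R$. In Theorem \ref{thm:linear}(b), an arbitrary orthonormal eigendecomposition thus returns $\hat V_1R$, and the formula above then returns $\Phi(\x)^\top\hat U_1R$. The product $\Phi(\x)^\top\hat U_1\hat V_1^\top$, which \cite{bai} uses for prediction, does not depend on $R$.
\end{remark}

\begin{remark}\label{rem:approx}
The experiments in \cite{bai} keep all eigenvalues above a threshold $\tau<1$. The identity bounds the error of this rule. Let $\alpha$ be feasible with $g(\alpha)\ge\max g-\varepsilon$, and let $P$ project onto the eigenvectors of $S$ with eigenvalue at least $\tau$. Then $\max g=\mathcal L(\hat A,\hat\xi,\alpha)\ge\Delta_T(\hat A)+g(\alpha)$ and $\I-S\succeq(1-\tau)(\I-P)$. So \eqref{key} gives
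\[
\sum_{k=1}^r\hat\sigma_k\Big(\|\hat u_k-T\hat v_k\|^2+(1-\tau)\|\hat v_k-P\hat v_k\|^2\Big)\le2\varepsilon .
\]
\end{remark}

\subsection{Extension to Multiclass Classification}

With labels $y_i\in[m]$, the parameter is $A\in\R^{d_2\times mp}$. Let $\Phi'_k(\x)\in\R^{d_2\times mp}$ have $\Phi(\x)$ as its $k$th block and zeros elsewhere. The multiclass problem of \cite{bai} is \eqref{primal} with one matrix $X_{k,i}=\Phi'_{y_i}(\x_i)-\Phi'_k(\x_i)$ for each $i\in[n]$ and $k\ne y_i$. Given multipliers $\alpha_{k,i}$, put $\alpha'_{k,i}=-\alpha_{k,i}$ for $k\ne y_i$ and $\alpha'_{y_i,i}=\sum_{k\ne y_i}\alpha_{k,i}$.

\begin{theorem}\label{thm:multi}
Let $S\in\R^{mp\times mp}$ have blocks $S_{kl}=\sum_{i,j}\alpha'_{k,i}\alpha'_{l,j}K(\x_i,\x_j)$ for $k,l\in[m]$. The multiclass dual is to maximize $-c\sum_i\sum_{k\ne y_i}\ell^*(-\alpha_{k,i}/c)$ subject to $\alpha\ge0$ and $\lambda_{\max}(S)\le1$. All primal and dual solutions satisfy $\hat S\hat V_1=\hat V_1$ and
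\[
\Phi(\x)^\top\hat U_1=\sum_{j=1}^n\big[\hat\alpha'_{1,j}K(\x,\x_j)\mid\cdots\mid\hat\alpha'_{m,j}K(\x,\x_j)\big]\hat V_1 .
\]
\end{theorem}
\begin{proof}
The proofs of Theorem \ref{thm:dual} and of \eqref{recover} apply to any finite family of matrices in place of the $X_i$. Here $T=\sum\alpha_{k,i}X_{k,i}$ has $k$th block $\sum_i\alpha'_{k,i}\Phi(\x_i)$, so $T^\top T$ is the stated matrix.
\end{proof}

Theorems 4 and 5 of \cite{bai} keep only the diagonal blocks of $S$, on the ground that $\Phi'_k(\x_i)^\top\Phi'_l(\x_j)=0$ for $k\ne l$. That product in fact has $K(\x_i,\x_j)$ as its $(k,l)$ block, and Example \ref{ex:multi} shows that the difference matters. We do not claim a multiclass analogue of Theorem \ref{thm:linear}(b).

\section{Examples}

Two small instances show that our departures from the statements of \cite{bai} are necessary. Both use the hinge loss $\ell(t)=(1-t)_+$, for which the dual objective is $\sum_i\alpha_i$ on $[0,c]^n$ and $-\infty$ elsewhere.

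\begin{example}[An extra eigenvector]\label{ex:extra}
Take $n=p=d_2=c=2$, $y_1=y_2=1$, and
\[
\Phi(\x_1)=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad
\Phi(\x_2)=\begin{pmatrix}1&-1\\1&0\end{pmatrix}.
\]
These features arise from the linear kernel on two disjoint patches. Dual feasibility forces $S_{11}=(\alpha_1+\alpha_2)^2+\alpha_2^2\le1$. So the unique dual solution is $\hat\alpha=(1,0)$, with value $1$ and $\hat T=\hat S=\I$. The matrix $e_1e_1^\top$ has primal value $1$ and is therefore optimal. By \eqref{recover}, every primal solution $A$ is symmetric positive semidefinite, so its value is
\[
\Tr A+2(1-\Tr A)_++2(1-A_{11})_+ .
\]
This equals $1$ only if $\Tr A=A_{11}=1$, that is, $A=e_1e_1^\top$. Both solutions are unique and $r=1$, yet the eigenvalue $1$ of $\hat S$ is double.

If $\phi$ instead rounds each coordinate to the nearest integer, the same features arise on an open set of inputs. For a general kernel, then, full support of the input distribution does not suffice in Theorem \ref{thm:linear}(b). This is why the measure is placed on the features. Part (b) makes no claim when a particular kernel or patch pattern confines the features to a null set.
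\end{example}

\begin{example}[The off-diagonal blocks]\label{ex:multi}
Take $m=2$, $n=p=d_2=c=1$, $\Phi(\x_1)=1$ and $y_1=1$. The parameter $A=[\frac12,-\frac12]$ has primal value $1/\sqrt2$. There is one multiplier $\alpha$. The block diagonal constraint of \cite[Theorem 4]{bai} reads $\alpha^2\le1$ and gives the dual value $1$, contrary to weak duality. The constraint of Theorem \ref{thm:multi} reads $2\alpha^2\le1$ and gives $1/\sqrt2$.
\end{example}

\section{Conclusion}
Completing a square in the Lagrangian produces the kernel matrix $S$ directly. The dual constraint makes both terms of \eqref{key} nonnegative, and optimality makes both vanish. This gives the dual problem and the two recovery equations together, in any feature dimension and for any number of classes.

\appendix

\section{Detailed Proof of Theorem \ref{thm:linear}(b)}\label{generic}

Besides Fubini's theorem, we use two standard facts. The zero set of a nonzero polynomial on $\R^q$ is null. A locally Lipschitz map from a subset of $\R^q$ to $\R^q$ sends null sets to null sets.

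We drop the hats. Call $X=(X_1,\dots,X_n)$ \emph{bad} if it has solutions $A,\alpha$, with $A\ne0$ or $\alpha$ unique, such that
\begin{equation}\label{bad}
Sv=v\quad\text{and}\quad V_1^\top v=0\qquad\text{for some }v\ne0 .
\end{equation}
Multiplication by the signs $y_i$ preserves measure, so it suffices to show that the bad $X$ form a null set.

\subsection{Finite Dimension, Nonzero Solution}
Here $\sum_i\alpha_i\xi_i=\ip{T}{A}=\|A\|_*>0$, where $\xi_i=\ip{X_i}{A}$. So some $\alpha_i$ is positive, and by symmetry it suffices to treat the triples $(X,A,\alpha)$ that satisfy \eqref{bad} with $A\neq0$ and $\alpha_1>0$. For such a triple put
\[
t_i=\xi_i-\alpha_i,\qquad N=A/\|A\|_F,\qquad B=e^{t_1}N,
\]
and encode it by the point $Y=(Y_1,\dots,Y_n)$, in the same space as $X$, given by
\[
Y_1=B+T,\qquad Y_i=X_i+\big(t_i-\ip{X_i}{N}\big)N\quad(i\ge2).
\]

\emph{The codes form a null set.}
By \eqref{bad} and \eqref{recover}, we have $Av=0$ and $A^\top Tv=V_1D_1V_1^\top Sv=0$. Since $B$ is a multiple of $A$, it follows that $Y_1^\top Y_1v=Sv=v$. Thus every code is a zero of the polynomial $\det(\I-Y_1^\top Y_1)$, which equals $1$ at the origin.

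\emph{The data are a locally Lipschitz function of the code.}
Compare two triples, the second marked by primes. Since $\ip{T}{B}=\|B\|_*$ and $\ip{T'}{B'}=\|B'\|_*$, Lemma \ref{lem:square} gives
\[
\ip{T-T'}{B-B'}=\Delta_{T'}(B)+\Delta_T(B')\ge0 .
\]
By Lemma \ref{lem:gap}, $\xi_i$ minimizes $s\mapsto c\,\ell(s)+\alpha_is$, and likewise for the primed triple. Testing each minimizer against the other and adding gives $(\alpha_i-\alpha_i')(\xi_i-\xi_i')\le0$. Expanding squares, we get
\[
\|B-B'\|_F^2+\|T-T'\|_F^2\le\|Y_1-Y_1'\|_F^2,\qquad
(\xi_i-\xi_i')^2+(\alpha_i-\alpha_i')^2\le(t_i-t_i')^2 .
\]
So $(B,T)$ is a Lipschitz function of $Y_1$, and $(\xi_i,\alpha_i)$ is a Lipschitz function of $t_i$. The remaining quantities are recovered in order:
\begin{gather*}
N=\frac{B}{\|B\|_F},\qquad t_1=\log\|B\|_F,\qquad t_i=\ip{Y_i}{N}\quad(i\ge2),\qquad
\|A\|_F=\frac{\sum_i\alpha_i\xi_i}{\ip{T}{N}},\\
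X_i=Y_i+\Big(\frac{\xi_i}{\|A\|_F}-t_i\Big)N\quad(i\ge2),\qquad
X_1=\frac1{\alpha_1}\Big(T-\sum_{i\ge2}\alpha_iX_i\Big).
\end{gather*}
Each denominator is positive and continuous on the set of codes. Hence $Y\mapsto X$ is well defined and locally Lipschitz on this null set, and its image is null.

\subsection{Finite Dimension, Zero Solution}
Let $J$ be the set of $a\ge0$ for which $0$ minimizes $s\mapsto c\,\ell(s)+as$. It is a nonempty compact interval that does not depend on $X$. If $A=0$ is optimal, then by Lemma \ref{lem:gap} and the proof of Theorem \ref{thm:dual}, the dual solutions are the $\alpha\in J^n$ with $\lambda_{\max}(S)\le1$. If there is only one and it satisfies \eqref{bad}, then
\[
\mu(X):=\min_{\alpha\in J^n}\lambda_{\max}(S)=1 .
\]
The function $\mu$ is continuous and $\mu(sX)=s^2\mu(X)$. So the closed set $\{\mu=1\}$ meets each ray from the origin at most once, and is null.

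\subsection{Infinite Dimension}
Singular Gram matrices form a null set. Let $\mathcal G$ be the set of positive definite Gram matrices of bad $X$, and let $X$ be bad with Gram matrix $G\in\mathcal G$. For any orthogonal $np\times np$ matrix $Q$, the columns of $F=QG^{1/2}$ also have Gram matrix $G$. So a linear isometry $\iota:\R^{np}\to\R^{d_2}$ carries the columns of $F$ to those of $X$.

The data $F$ and $X$ have the same dual problem, and $A'\mapsto\iota A'$ preserves the primal objective and the right singular vectors. By \eqref{recover}, every primal solution for $X$ has the form $\iota A'$, and $A'$ is then optimal for $F$. Thus $F$ is bad in dimension $np$. By the two cases above, the set of all such $F$ is null. The polar decomposition $(Q,G)\mapsto QG^{1/2}$ is a diffeomorphism onto the invertible matrices, so $O(np)\times\mathcal G$ is null. By Fubini's theorem, so is $\mathcal G$. \qed

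\section{Further Discussion on Related Works}\label{related}

The semidefinite approach \cite{srebro,recht} lifts $A$ to a block matrix with two additional matrix variables, forms the dual program, and applies complementary slackness. Its dual slack matrix is, up to sign and scale, $\left(\begin{smallmatrix}\I&-T\\-T^\top&\I\end{smallmatrix}\right)$. Identity \eqref{square} evaluates this quadratic form on one singular pair, so no lifting is needed.

The shortest other argument we know is the folklore bound $u_k^\top Tv_k\le\|T\|_2$, summed over the SVD. To reach the theorems above, it must be followed by an analysis of equality in the Cauchy--Schwarz inequality and by a passage from the spectral norm of $T$ to the eigenvectors of $S$. Identity \eqref{key} is this bound with its remainder written out in terms of $S$, so the three steps become one. For Theorem \ref{thm:dual} alone, whose proof was already short, the saving is modest. Most of the gain is in the recovery, where the same line also gives the error bound of Remark \ref{rem:approx}.

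Theorem \ref{thm:linear}(b) is a statement of generic strict complementarity. Results of this kind are known for semidefinite programs \cite{aho} and for linear perturbations of convex functions \cite{dl}. Here the features vary while an arbitrary convex non-increasing loss stays fixed, so we gave a direct proof. Recovering a monotone pair from its sum, as we did with $B+T$ and $\xi_i-\alpha_i$, is Minty's idea \cite{minty}.

\end{document}
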